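\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{note}{Note}

\begin{document}

\title{A Short Achievability Proof for Cache-Aided Multi-User Private
Information Retrieval with Small Anonymous Caches When Every File Is Demanded}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the achievability theorem of Rajput and
Rajan for cache-aided multi-user private information retrieval. There are
$S\ge2$ non-colluding databases, $N\ge2$ files and $K\ge N$ users. As in their
work, every file is demanded by some user, and the databases know the cache
contents but not which user holds which cache. The theorem gives a small cache
size $M$ at which the rate $N(1-M)$ is achieved privately with subpacketization
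level $KS^{N-1}$, and this rate is below that of the product design. We keep the
placement and replace the delivery. Users with a common demand are joined in a
path, and the edges of the paths are sent alternately to two databases, each of
which sees only a random matching. A third database serves one end of each path.
When $S=2$, a random mask is used instead. No capacity-achieving retrieval
scheme is needed. For $S\ge3$, the same argument reaches $M=1/K$ with
subpacketization level $K$.
\end{abstract}

\begin{IEEEkeywords}
Coded caching, coded placement, private information retrieval, subpacketization.
\end{IEEEkeywords}

\section{Introduction}

Private information retrieval (PIR), introduced by Chor et al.\ \cite{CKGS}, asks
how to download a file from replicated databases so that no single database
learns which file was wanted. Sun and Jafar determined the least download cost
\cite{SJA} and later attained it with shorter files \cite{SJB}.

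Several variants give the user some stored data. A cache known to the databases
was treated in \cite{T}, and stored data unknown to them in \cite{WBU,KGHES}.
Zhang et al.\ \cite{ZWSJC} formulated cache-aided multi-user PIR (MuPIR). Their
product design (PD) combines the coded caching scheme of \cite{MN} with the PIR
scheme of \cite{SJA}. Rajput and Rajan \cite{RR} let the users distribute the
caches among themselves in secret. For demand vectors containing every file,
they gave a memory-rate pair below the PD curve. Their construction starts from
the caching scheme of Chen, Fan and Letaief (CFL) \cite{CFL}, and builds its
queries by two generalizations of a capacity-achieving PIR algorithm. We know of
no other earlier derivation of this pair for general $S$, $N$ and $K$.

In this paper, we obtain the same pair directly. The observation behind the
proof is that a secret uniform permutation turns any list of \emph{distinct}
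users into a uniformly random list. It is therefore enough to divide the
delivery into parts, each described by such a list of a fixed length.

\textit{Notations:} We write $[N]=\{1,\ldots,N\}$ and
$A_{1:N}=(A_1,\ldots,A_N)$. Pieces of files are added bitwise modulo $2$.

\subsection{Cache-aided MuPIR with anonymous caches \cite{RR}}\label{model}

Each of $S\ge2$ non-colluding databases holds the same $N\ge2$ independent
uniform files $W_{1:N}$ of $L$ bits. Each of $K\ge N$ users can store $ML$ bits
of coded data. In the placement phase, a database broadcasts a list $Z$ of $K$
cache contents, computed from the files. The users draw a uniform permutation
$P=(p_1,\ldots,p_K)$ of $[K]$, which they hide from the databases. The cache
$Z_u$ of user $u$ is item $p_u$ of the list, and the user knows this index.

In the delivery phase, user $u$ demands $W_{d_u}$. As in \cite{RR}, we assume
throughout that the demand vector $\theta=(d_1,\ldots,d_K)$ satisfies
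$\{d_1,\ldots,d_K\}=[N]$. Its distribution is otherwise arbitrary, and $\theta$,
$P$ and $W_{1:N}$ are independent. The users jointly send a query $Q_s$ to
database $s$, which broadcasts an answer $A_s$ to the users. The decoding and
privacy conditions are
\begin{align}
H(W_{d_u}\mid Q_{1:S},A_{1:S},Z_u)&=0 \quad\text{for all } u\in[K],\label{dec}\\
I(\theta;Q_s,A_s,W_{1:N},Z)&=0 \quad\text{for all } s\in[S].\label{priv}
\end{align}
In \eqref{priv}, the database has all the cache contents without the names of
their owners. This is the sense in which the caches enter the privacy condition
of \cite{RR}; in \cite{ZWSJC} the owners are known as well. The rate $R$ is the
total length of the answers divided by $L$. The subpacketization level is the
number of equal pieces into which a file is cut, and $L$ is any multiple of it.

\subsection{Our contributions}

The cache size in \cite{RR} is defined by means of the numbers
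\begin{equation}\label{phi}
\phi_s(S,k)=\begin{cases}
\frac{S-1}{S}\left[(-1)^{k-1}+(S-1)^{k-2}\right], & s=1,\\[1mm]
\frac1S\left[(-1)^k+(S-1)^{k-1}\right], & 2\le s\le S,
\end{cases}
\end{equation}
and
\begin{equation}\label{q}
q=\sum_{k=1}^N\sum_{s=1}^S\binom Nk
\left\lceil\frac{k(N-1)}{N}\,\phi_s(S,k)\right\rceil .
\end{equation}
The following statement collects the rate, privacy, subpacketization and
comparison results of that paper.

\begin{theorem}\label{main}
Let $S\ge2$ and $2\le N\le K$. Suppose that the assignment of the caches is
hidden and that every file is demanded, as in Subsection~\ref{model}. There is a
scheme satisfying \eqref{dec} and \eqref{priv}, with subpacketization level
$KS^{N-1}$, whose cache size and rate are
\[
M=\frac{NS^{N-1}-q}{KS^{N-1}},\qquad
R=\frac NK\left[\frac{q}{S^{N-1}}+K-N\right]=N(1-M).
\]
In particular, $R=q/S^{N-1}$ when $N=K$. Moreover, $0<M\le1/K$, and $R$ is
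strictly less than the rate $R_{PD}(M)$ of the PD scheme.
\end{theorem}

Our proof is self-contained and is arranged as follows.
\begin{itemize}
\item In Section~\ref{sec2}, we describe $N(K-1)$ sums which serve all users
under the CFL placement.
\item In Section~\ref{sec3}, we download these sums privately. The cases $N=K$
and $N<K$ are treated together. The scheme has rate $N(1-M)$ for every rational
$M\in(0,1/K]$ if $S\ge3$, and for every rational $M\in(0,1/(2K)]$ if $S=2$.
\item In Section~\ref{sec4}, we compare this rate with that of the PD scheme and
deduce Theorem~\ref{main}. The number $q$ plays no part in the scheme. We only
check, in the Appendix, that the cache size it defines lies in the above range.
\end{itemize}

The placement is that of \cite{RR}. Coded caches, and the chaining of users with
a common demand, come from \cite{CFL}. The mask for $S=2$ is the two-database
device of \cite{CKGS}. For $S=N=K=2$, the pair in Theorem~\ref{main} is
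$(1/4,3/2)$, which \cite{ZWSJC} already achieves with known caches and arbitrary
demands. Our additions are to chain all files along the same paths, to split
these paths into two matchings, and, for $S=2$, to let the masked answers carry
uncached data so that the mask costs no rate.

\section{Coded delivery of a single layer}\label{sec2}

A \emph{layer} is an $N\times K$ array $(x_{i,j})$ whose $i$-th row consists of
$K$ equal-sized pieces of $W_i$. In this section, user $u$ holds the sum
$x_{1,p_u}+\cdots+x_{N,p_u}$ of column $p_u$ and wants row $d_u$. The following
example shows the whole idea.

\begin{example}\label{ex1}
Let $S=N=3$, $K=5$ and $\theta=(2,3,2,1,3)$, and call the three rows $A,B,C$.
The databases send the sums in Table~\ref{tab}. User $3$ wants $B$. It computes
$A_{p_3}$ and $C_{p_3}$, obtains $B_{p_3}$ from its cache, and then finds
$B_{p_1}$. The pieces $B_{p_4}$, $B_{p_2}$ and $B_{p_5}$ follow from the answers
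alone. Database $1$ sees three random distinct columns, and each other database
sees two. The same is true for $\theta=(1,1,1,2,3)$, where the databases would
be given the columns $(p_1,p_4,p_5)$, $(p_1,p_2)$ and $(p_2,p_3)$.
\end{example}

\begin{table}[!ht]
\caption{Answers in Example~\ref{ex1}}\label{tab}
\centering
\begin{tabular}{|c|c|c|}
\hline
DB1 & DB2 & DB3\\
\hline
$B_{p_4},\ C_{p_4}$ & $A_{p_1}+A_{p_3}$ & $A_{p_2}+A_{p_5}$\\
$A_{p_1},\ C_{p_1}$ & $B_{p_1}+B_{p_3}$ & $B_{p_2}+B_{p_5}$\\
$A_{p_2},\ B_{p_2}$ & $C_{p_1}+C_{p_3}$ & $C_{p_2}+C_{p_5}$\\
\hline
\end{tabular}
\end{table}

In general, arrange the users in a line in increasing order of demand, breaking
ties by index. The first user demanding $W_k$ is the \emph{base user} $b_k$. A
\emph{link} is a pair $(u,v)$ of users with the same demand such that $v$
immediately follows $u$. Thus the users demanding $W_k$ form a path of links
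starting at $b_k$, and there are $K-N$ links in all. The \emph{delivery sums} of
the layer are
\begin{align}
&x_{i,p_{b_k}} && \text{for all } i,k\in[N] \text{ with } i\ne k,\label{base}\\
&x_{i,p_u}+x_{i,p_v} && \text{for all } i\in[N] \text{ and all links } (u,v).
\label{link}
\end{align}
Each row contributes $(N-1)+(K-N)=K-1$ of them.

\begin{lemma}\label{layer}
Every user $u$ recovers row $d_u$ from the delivery sums and the sum of column
$p_u$.
\end{lemma}

\begin{proof}
Let $i\ne k$. Starting from $x_{i,p_{b_k}}$ and adding the sums \eqref{link}
along the path of $b_k$, one finds $x_{i,p_v}$ for every $v$ on that path. Hence
all users know $x_{i,p_v}$ whenever $i\ne d_v$. In particular, user $u$ knows
every entry of column $p_u$ except $x_{d_u,p_u}$, and the column sum gives this
entry. Adding the sums \eqref{link} along its own path, the user now finds
$x_{d_u,p_v}$ for every $v$ with $d_v=d_u$. These are the only entries of row
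$d_u$ that were missing.
\end{proof}

\section{A scheme for cache-aided MuPIR}\label{sec3}

Fix integers $m$ and $n$ such that
\begin{equation}\label{range}
1\le m\le n \quad\text{if } S\ge3,\qquad\qquad
1\le m\le n/2 \quad\text{if } S=2,
\end{equation}
and put $h=n-m$.

\textbf{Subpacketization:} Cut each file $W_i$ into $Kn$ equal pieces
$W_{i,j}^t$, where $j\in[K]$ and $t\in[n]$. Layer $t$ is the array
$(W_{i,j}^t)_{i,j}$. We call the first $h$ layers \emph{uncached} and the last
$m$ layers \emph{cached}.

\textbf{Placement phase:} The column sums of the cached layers are broadcast,
and user $u$ stores
\[
Z_u=\left(W_{1,p_u}^t+\cdots+W_{N,p_u}^t\right)_{t=h+1}^{n}.
\]
The cache size is therefore $M=m/(Kn)$.

\textbf{Delivery phase:} The users download the uncached layers in full,
together with the delivery sums of the cached layers.

\subsubsection{For $S\ge3$}
Number the links $1,\ldots,K-N$ from left to right.
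\begin{itemize}
\item Database $1$ receives $Q_1=(p_{b_1},\ldots,p_{b_N})$. It returns
\eqref{base} for each cached layer, and it also sends the uncached layers.
\item Database $2$ receives the list $Q_2$ of the pairs $(p_u,p_v)$, where
$(u,v)$ runs in order over the odd-numbered links. It returns the corresponding
sums \eqref{link} for each cached layer.
\item Database $3$ does the same for the even-numbered links.
\end{itemize}
Any further databases receive empty queries and send nothing.

\subsubsection{For $S=2$}
Write row $i$ of a cached layer as a vector $x$ of length $K$. Its $K-1$
delivery sums form a vector $G_ix$, where $G_i$ is a binary $(K-1)\times K$
matrix determined by $\theta$ and $P$. The users draw uniform binary matrices
$T_1,\ldots,T_N$ of this size, independently of each other and of everything
else, and send
\[
Q_1=(T_i)_{i\in[N]},\qquad Q_2=(T_i+G_i)_{i\in[N]}.
\]
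Since $m\le h$, we can pair the cached layer $h+t$ with the uncached layer $t$
for each $t\in[m]$. For every $i\in[N]$ and $t\in[m]$, put
$x=(W_{i,j}^{h+t})_{j\in[K]}$ and $y=(W_{i,j}^{t})_{j\in[K-1]}$. Databases $1$
and $2$ return, respectively,
\begin{equation}\label{mask}
y+T_ix\qquad\text{and}\qquad y+(T_i+G_i)x .
\end{equation}
Database $1$ also sends all pieces of the uncached layers that occur in no
vector $y$.

\subsubsection*{Decoding}
For $S\ge3$, condition \eqref{dec} follows at once from Lemma~\ref{layer}. For
$S=2$, the two vectors in \eqref{mask} add up to $G_ix$, so the users again have
all the delivery sums. By Lemma~\ref{layer}, a user demanding $W_i$ recovers row
$i$ of each cached layer. It then removes $T_ix$ from the first vector in
\eqref{mask} and obtains $y$. The remaining pieces of $W_i$ were sent uncoded.

\begin{theorem}\label{rate}
For $m,n$ as in \eqref{range}, the scheme has rate $N(1-M)$, where $M=m/(Kn)$.
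\end{theorem}

\begin{proof}
In both cases, the answers contain one piece for each of the $NKh$ uncached
pieces and one for each of the $N(K-1)m$ delivery sums. Hence
$R=(NKn-Nm)/(Kn)=N(1-M)$.
\end{proof}

\begin{theorem}\label{private}
In the model of Subsection~\ref{model}, and for $m,n$ as in \eqref{range}, the
scheme satisfies the privacy condition \eqref{priv}.
\end{theorem}

\begin{proof}
The pair $(\theta,Q_s)$ is independent of the files, and $A_s$ and $Z$ are
functions of $(Q_s,W_{1:N})$. So the left side of \eqref{priv} equals
$I(\theta;Q_s)$. It remains to show that the distribution of $Q_s$ is the same
for every fixed $\theta$.
\begin{itemize}
\item \textbf{For $S\ge3$:} Two links can share a user only if their numbers are
consecutive. Hence each of $Q_1,Q_2,Q_3$ is the image under $P$ of a list of
distinct users. The lengths of these lists are $N$, $2\lceil(K-N)/2\rceil$ and
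$2\lfloor(K-N)/2\rfloor$, whatever $\theta$ is. As $P$ is uniform, each query is
uniform over the lists of distinct elements of $[K]$ of its length.
\item \textbf{For $S=2$:} Given $\theta$ and $P$, each query is a uniform
$N$-tuple of binary $(K-1)\times K$ matrices.\qedhere
\end{itemize}
\end{proof}

\begin{example}
For $S=N=3$ and $K=5$, formula \eqref{q} gives $q=23$. Take $n=9$ and $m=4$, so
that $M=4/45$. The five uncached layers cost $15$ pieces each. The four cached
layers cost $12$ pieces each, as in Table~\ref{tab}. The rate is
$123/45=41/15$, the value given for these parameters in \cite{RR}.
\end{example}

\begin{note}
The rate is optimal by the cut-set argument of \cite{MN}: the answers and the
caches of the $N$ base users determine all the files, so $R+NM\ge N$. For
$S\ge3$, the choice $m=n=1$ gives the CFL pair $(1/K,\,N(1-1/K))$ with
subpacketization level $K$.
\end{note}

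\begin{note}
Theorem~\ref{private} concerns our delivery, and the change of delivery matters
when $N<K$. In the arXiv version of \cite{RR}, each non-base user $c$ is paired
with the base users through a permutation of $[N]$ whose only fixed point is
$d_c$. For $N=2$ there is no such permutation. For $N=3$ there is exactly one
for each value of $d_c$, and database $1$ sees the pairing, so it can tell
whether two non-base users have the same demand. Our delivery does not use these
permutations.
\end{note}

\section{Comparison of the rate with that of the product design}\label{sec4}

We recall the rate of the PD scheme \cite{ZWSJC}, in the form used in \cite{RR}.
The function $R_{PD}$ is the lower convex envelope of $(0,N)$ and the points
$(tN/K,R_t)$, $t\in[K]$, where
\[
R_t=\min\left\{N-\frac{tN}{K},\ \
\frac{K-t}{t+1}\left(1+\frac1S+\cdots+\frac1{S^{N-1}}\right)\right\}.
\]

\begin{lemma}\label{qlemma}
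For all $S,N\ge2$, the integers $n=S^{N-1}$ and $m=NS^{N-1}-q$ satisfy
\eqref{range}.
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

\begin{lemma}\label{pd}
If $S\ge2$ and $2\le N\le K$, then $R_{PD}(M)>N(1-M)$ for $0<M\le N$.
\end{lemma}

\begin{proof}
The point $(0,N)$ lies on the line $R=N(1-M)$. A convex combination with $M>0$
gives positive weight to one of the other points, so it is enough to show that
they all lie strictly above the line. With $a=K-Nt$, this means $R_t>Na/K$.

If $a<0$, this holds because $R_t\ge0$. Let $a\ge0$. The first term in the
minimum is $N(K-t)/K$, and $K-t>a$. The second is at least $(K-t)/(t+1)$, and
substituting $K=a+Nt$ gives
\[
K(K-t)-N(t+1)a=a(a-1)+(N-1)(t-1)a+N(N-1)t^2>0,
\]
since $a$ is a non-negative integer. Thus both terms exceed $Na/K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Use the scheme of Section~\ref{sec3} with $m$ and $n$ from Lemma~\ref{qlemma}.
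Its subpacketization level is $KS^{N-1}$, and its cache size $m/(Kn)\in(0,1/K]$
is the stated $M$. Decoding was verified in Section~\ref{sec3}.
Theorem~\ref{rate} gives the rate, Theorem~\ref{private} gives privacy, and
Lemma~\ref{pd} gives $R<R_{PD}(M)$.
\end{proof}

\appendix[Proof of Lemma~\ref{qlemma}]

Write $\phi_s=\phi_s(S,k)$. By \eqref{phi}, these numbers are non-negative and
$\sum_{s}\phi_s=(S-1)^{k-1}$. They are integers: for $s\ge2$ this follows from
$S-1\equiv-1\pmod S$, and for $s=1$ from the value of the sum. The binomial
theorem gives
\begin{equation}\label{binom}
\sum_{k=1}^N\sum_{s=1}^S\binom Nk\frac{k\phi_s}{N}
=\sum_{k=1}^N\binom{N-1}{k-1}(S-1)^{k-1}=S^{N-1}=n .
\end{equation}
The ceiling in \eqref{q} equals $k\phi_s-\lfloor k\phi_s/N\rfloor$. Hence, by
\eqref{binom},
\[
m=Nn-q=\sum_{k=1}^N\sum_{s=1}^S\binom Nk
\left\lfloor\frac{k\phi_s}{N}\right\rfloor .
\]
Removing the floors gives $m\le n$. Keeping only the terms with $k=N$ gives
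$m\ge(S-1)^{N-1}\ge1$. If $S=2$, then $\phi_1+\phi_2=1$, so all terms with $k<N$
vanish and $m=1\le n/2$. \qed

\end{document}
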